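# A Šidák Inequality for the Subbotin Posterior Mode with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

The universal penalty and the Gumbel prior of the Subbotin(λ, ν) posterior mode are derived for orthonormal covariates. For the lasso (ν = 1), Šidák's inequality shows that correlation can only reduce the probability of selecting a variable from pure noise. For ν < 1 this argument fails, since correlated variables can enter the model together when none would enter alone.

We show that the conclusion nearly survives. Suppose that the noise is standard Gaussian, that the covariates have norm at most one, and that the penalty has scalar threshold t with νt ≥ 2. The probability that the global posterior mode is nonzero under the null model is then at most $1+3\exp(-\nu^2t^2/3)$ times its orthonormal value, whatever the number of covariates and their correlations. Hence, for fixed ν > 0, the Gumbel law is the limit of the worst case over these designs. If the coefficients are restricted to $[-t,t]$, the factor is exactly one, and this also covers best subset selection (ν = 0), SCAD and MCP.

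The proofs rest on an exact extension of Šidák's inequality from boxes to Voronoi cells of lattices.

Keywords: bridge regression, Gumbel distribution, ℓ_ν-penalized least squares, model selection, null consistency, Šidák inequality, universal threshold, Voronoi cell.

## 1 Introduction

### 1.1 Background

Consider the linear model $\mathbf Y=X\boldsymbol\alpha^*+\boldsymbol\epsilon$, where $X$ is an $N\times P$ matrix with columns $\mathbf x_1,\dots,\mathbf x_P$ and $\boldsymbol\epsilon\sim \mathrm N(\mathbf 0,I_N)$. The Subbotin posterior mode $\hat{\boldsymbol\alpha}$ of Sardy (2009) is a global solution to

$$\min_{\boldsymbol\alpha}\ \tfrac12\|\mathbf Y-X\boldsymbol\alpha\|_2^2+\lambda\|\boldsymbol\alpha\|_\nu^\nu,\qquad \nu\in[0,1], \tag{1}$$

with ties resolved in favour of zero. We index the penalty by its scalar threshold $t$:

$$\lambda=\lambda(t;\nu)=c_\nu t^{2-\nu},\qquad c_\nu=\frac{\{2(1-\nu)\}^{1-\nu}}{(2-\nu)^{2-\nu}},\qquad c_1=1. \tag{2}$$

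This is the smallest λ such that

$$ta-a^2/2\le\lambda a^\nu\quad\text{for all } a>0. \tag{3}$$

Under the null model $\boldsymbol\alpha^*=\mathbf 0$, the estimate is zero exactly when

$$\boldsymbol\epsilon^{\mathrm T}X\boldsymbol\alpha\le\tfrac12\|X\boldsymbol\alpha\|_2^2+\lambda(t;\nu)\|\boldsymbol\alpha\|_\nu^\nu\quad\text{for all }\boldsymbol\alpha\in\mathbb R^P. \tag{4}$$

Let $\varphi_{\mathbf Y}(X,\nu)$ be the smallest $t\ge0$ for which (4) holds. For orthonormal columns it equals $\max_p|\mathbf x_p^{\mathrm T}\boldsymbol\epsilon|$. A false selection then has probability

$$Q_P(t)=1-\{2\Phi(t)-1\}^P,$$

which we call the nominal level. This is the origin of the universal threshold $\varphi_P=\sqrt{2\log P}$ (Donoho and Johnstone 1994) and of Sardy's Gumbel prior for λ. In his Proposition 1, Sardy uses the same prior for a general regression matrix. We ask whether the orthonormal law has any bearing on that case.

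For ν = 1 and $\|\mathbf x_p\|_2\le1$ it does. Condition (4) reduces to $\max_p|\mathbf x_p^{\mathrm T}\boldsymbol\epsilon|\le t$, and the inequality of Šidák (1967) and Khatri (1967) bounds the level by $Q_P(t)$.

For ν < 1 there is no such reduction. Equality holds in (3) at $\kappa=2(1-\nu)t/(2-\nu)$. Take two unit columns with inner product $r>0$, and suppose $\mathbf x_1^{\mathrm T}\boldsymbol\epsilon=-\mathbf x_2^{\mathrm T}\boldsymbol\epsilon=t-\delta$. Neither variable enters alone, yet $\boldsymbol\alpha=(\kappa,-\kappa)$ violates (4) when $0<\delta<r\kappa/2$. Correlation thus makes the marginal statistics redundant, but it also creates new ways of fitting noise.

Earlier work approaches (4) in two ways:

- Giacobino, Sardy, Diaz-Rodriguez and Hengartner (2017) choose λ as a null quantile of the smallest penalty giving a zero estimate. For ν < 1 and general $X$, simulating this statistic requires a global nonconvex optimization. Their preprint conjectures a formula that maximizes over all supports.
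- Zhang and Zhang (2012) base their theory of concave regularization on (4), under the name of null consistency. They verify it for thresholds exceeding $\varphi_P$ by at least a constant. For ν = 0, union bounds over supports give consistency when $t^2-2\log P-\log\log P\to\infty$ (Kim, Kwon and Choi 2012; see also Foster and George 1994).

These thresholds lie beyond the range $t^2=2\log P-\log\log P+O(1)$ in which $Q_P(t)$ is a fixed level such as 5%. The Gaussian correlation inequality (Royen 2014) does not settle the matter either, because it charges separately for each of the infinitely many constraints in (4).

### 1.2 Proposal

We place inside the convex set (4) a smaller set obtained from the Voronoi cell of a lattice. Every facet of a Voronoi cell has a centre of symmetry. This allows us to compare its Gaussian measure exactly with that of a box.

Section 2 states this comparison and transfers it from integer to real coefficients. Section 3 deduces a finite sample bound on the level of the Subbotin posterior mode, and discusses rescaling and nonzero signals. Section 4 identifies the least favourable limit law. Section 5 states what remains open. The three theorems are proved in the appendices.

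## 2 A Šidák inequality for lattice cells

### 2.1 Integer coefficients

For a positive definite $M\times M$ matrix $H$, let

$$V(H)=\{\mathbf u\in\mathbb R^M:\ \mathbf n^{\mathrm T}\mathbf u\le\mathbf n^{\mathrm T}H\mathbf n\ \text{ for all }\mathbf n\in\mathbb Z^M\}.$$

This is the Voronoi cell of the lattice $2H\mathbb Z^M$ for the metric $H^{-1}$.

**Theorem 1** *Let $G$ be positive semidefinite and $D$ positive definite. If $\mathbf U\sim\mathrm N(\mathbf 0,G)$ and $\mathbf U_0\sim\mathrm N(\mathbf 0,D)$, then*

$$\mathrm P\Big\{\mathbf U\in V\Big(\frac{G+D}2\Big)\Big\}\ \ge\ \mathrm P\{\mathbf U_0\in V(D)\}.$$

*In particular, for any vectors $\mathbf w_1,\dots,\mathbf w_M\in\mathbb R^N$ and any $s_1,\dots,s_M>0$, the inequality*

$$\boldsymbol\epsilon^{\mathrm T}\sum_m n_m\mathbf w_m\le\frac12\Big\|\sum_m n_m\mathbf w_m\Big\|_2^2+\frac12\sum_m s_m^2n_m^2 \tag{5}$$

*holds simultaneously for all $\mathbf n\in\mathbb Z^M$ with probability at least $\prod_m\{2\Phi(s_m)-1\}$.*

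Take $\|\mathbf w_m\|_2=s_m$ and keep only the vectors $\mathbf n=\pm\mathbf e_m$. What remains is Šidák's inequality. Theorem 1 says that all the other integer combinations can be added without lowering his bound. It also makes no assumption on the lengths of the $\mathbf w_m$, so one covariate may be used at several scales.

The proof is in Appendix A. It interpolates between covariance matrices as in Plackett (1954), and signs a boundary term with the inequality of Anderson (1955), as Jogdeo (1970) did for boxes. The symmetry of the facets is classical (Voronoi 1908). What we add is a joint motion of the cell and the covariance along which every facet contributes with the same sign.

### 2.2 Real coefficients

Choose knots $0=a_0<a_1<a_2<\cdots$, either finitely many or tending to infinity. Choose also $s_0=0$ and $s_\ell>0$ for $\ell\ge1$. Let $g$ be linear between consecutive knots, with

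$$g(a_\ell)=(a_\ell^2+s_\ell^2)/2.$$

**Theorem 2** *Suppose $\|\mathbf x_p\|_2\le1$ for all $p$. With probability at least $\prod_{\ell\ge1}\{2\Phi(s_\ell)-1\}^P$,*

$$\boldsymbol\epsilon^{\mathrm T}X\boldsymbol\alpha\le\tfrac12\|X\boldsymbol\alpha\|_2^2+\sum_{p=1}^P\{g(|\alpha_p|)-\alpha_p^2/2\} \tag{6}$$

*for all $\boldsymbol\alpha$ such that $\|\boldsymbol\alpha\|_\infty\le\sup_\ell a_\ell$.*

The proof, in Appendix B, rounds the coefficients to the knots at random, in the manner of Maurey (Pisier 1981). To treat a penalty ρ, it now suffices to find a broken line $g$ below $a^2/2+\rho(a)$. A single knot already gives an exact result.

**Property 1** *Suppose $\|\mathbf x_p\|_2\le1$ and $\boldsymbol\alpha^*=\mathbf 0$. Let $\rho(0)=0$ and $\rho(a)\ge ta-a^2/2$ on $[0,t]$. With probability at least $1-Q_P(t)$, zero minimizes $\frac12\|\mathbf Y-X\boldsymbol\alpha\|_2^2+\sum_p\rho(|\alpha_p|)$ over $[-t,t]^P$.*

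Proof: take $a_1=s_1=t$ in Theorem 2, so that $g(a)=ta$. □

The condition holds for the Subbotin penalty (2) with any $\nu\in[0,1]$, for SCAD (Fan and Li 2001), and for MCP (Zhang 2010) with concavity parameter at least one, each with threshold $t$. For these penalties an orthonormal design attains the bound.

## 3 Subbotin posterior mode with arbitrary covariates

### 3.1 Level of the estimator

We now remove the restriction on the coefficients. For $\nu\in(0,1]$ and $t>0$, define

$$\eta_\nu=\sqrt{8c_\nu-4},\qquad R_\nu(t)=\sum_{\ell=1}^\infty\exp\big[-c_\nu t^2\{(1+\ell\eta_\nu)^\nu-1\}\big]. \tag{7}$$

Appendix C shows that $\eta_\nu\ge\nu$, so the series converges.

**Theorem 3** *Suppose $\boldsymbol\alpha^*=\mathbf 0$ and $\|\mathbf x_p\|_2\le1$ for all $p$. For all $N$, $P$, $\nu\in(0,1]$ and $t>0$,*

$$\mathrm P\Big\{\sup_{\nu\le\nu'\le1}\varphi_{\mathbf Y}(X,\nu')>t\Big\}\le\{1+R_\nu(t)\}\,Q_P(t). \tag{8}$$

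*If $\nu t\ge2$, then $R_\nu(t)\le3\exp(-\nu^2t^2/3)$.*

An orthonormal design has level $Q_P(t)$. The largest level over all designs with $P$ columns of norm at most one therefore lies between $Q_P(t)$ and $\{1+R_\nu(t)\}Q_P(t)$. The factor depends on neither $N$ nor $P$, and the columns may be linearly dependent. Because of the supremum in (8), the exponent may be selected from the data in $[\nu,1]$ by any rule, as long as the threshold stays at least $t$.

The bound is informative at ordinary sizes. For $P=1000$, the nominal 5% threshold is $t=4.05$. Summing (7) gives $R_{1/2}(t)<0.113$ and $R_{3/4}(t)<0.001$. For every such design, the level is thus at most 5.6% when ν = 1/2 and at most 5.01% when ν = 3/4. No simulation or nonconvex optimization is needed to calibrate λ. For small ν, the factor approaches one only at much larger thresholds.

Unpenalized columns $X_0$, such as an intercept, are also allowed. Profiling them out projects the columns of $X$ on the orthogonal complement of the range of $X_0$, which does not increase their norms.

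### 3.2 Rescaling

Sardy (2009) uses Σ-rescaling, which multiplies each column by the standard deviation of its least squares coefficient. The resulting columns have norm at least one. Theorem 3 does not extend to this normalization.

**Property 2** *Start from $P$ unit columns arranged in mutually orthogonal pairs, with a fixed inner product $r\in(0,1)$ within each pair, and apply Σ-rescaling. For fixed $\nu\in(0,1]$, $\lambda=\lambda(\varphi_P;\nu)$ and $\boldsymbol\alpha^*=\mathbf 0$, we have $\mathrm P(\hat{\boldsymbol\alpha}\ne\mathbf 0)\to1$ as $P\to\infty$.*

Proof: the rescaled columns have norm $c=(1-r^2)^{-1/2}>1$. By (2), column $p$ alone violates (4) when $|\mathbf x_p^{\mathrm T}\boldsymbol\epsilon|/c>c^{-\nu/(2-\nu)}\varphi_P$. Taking one column from each pair gives $P/2$ independent standard Gaussian variables. The ratio of their largest absolute value to $\varphi_P$ tends to one in probability. □

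For an arbitrary rescaling, Theorem 3 applies after multiplying λ by $\max_p\|\mathbf x_p\|_2^\nu$.

### 3.3 Nonzero signals

Event (4) also controls the estimator away from the null model. The argument below is that of Zhang and Zhang (2012). The probability comes from Theorem 3.

**Property 3** *Suppose $\|\mathbf x_p\|_2\le1$, $\nu\in(0,1]$, $\theta\in(0,1)$ and $\lambda=\lambda(t;\nu)$. For any $\boldsymbol\alpha^*$, with probability at least $1-\{1+R_\nu(\theta t)\}Q_P(\theta t)$,*

$$\tfrac12\|X(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*)\|_2^2+\lambda\|\hat{\boldsymbol\alpha}\|_\nu^\nu\le\frac{1+\theta}{1-\theta}\,\lambda\|\boldsymbol\alpha^*\|_\nu^\nu.$$

Proof: let $\boldsymbol\delta=\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*$. Apply (4) with threshold $\theta t$ to the vector $\theta\boldsymbol\delta$. Since $a^\nu$ is subadditive,

$$\boldsymbol\epsilon^{\mathrm T}X\boldsymbol\delta\le\theta\big(\tfrac12\|X\boldsymbol\delta\|_2^2+\lambda\|\hat{\boldsymbol\alpha}\|_\nu^\nu+\lambda\|\boldsymbol\alpha^*\|_\nu^\nu\big).$$

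Optimality in (1) gives $\frac12\|X\boldsymbol\delta\|_2^2+\lambda\|\hat{\boldsymbol\alpha}\|_\nu^\nu\le\boldsymbol\epsilon^{\mathrm T}X\boldsymbol\delta+\lambda\|\boldsymbol\alpha^*\|_\nu^\nu$. Combining the two inequalities proves the claim. □

## 4 Asymptotic properties

Let $G_0(x)=\exp(-e^{-x})$ and $d_P=\varphi_P-(\log\log P+\log\pi)/(2\varphi_P)$. For orthonormal columns, $\varphi_P(\varphi_{\mathbf Y}-d_P)$ converges in law to $G_0$ (Sardy 2009, Property 2). The same law describes the worst case. Write $\mathcal X_P$ for the set of matrices with $P$ columns of norm at most one and any number of rows.

**Property 4** *Suppose $\boldsymbol\alpha^*=\mathbf 0$, and let $\nu=\nu_P\in(0,1]$ satisfy $\nu_P^2\log P\to\infty$. For every real $x$,*

$$\inf_{X\in\mathcal X_P}\mathrm P\big[\varphi_P\{\varphi_{\mathbf Y}(X,\nu)-d_P\}\le x\big]\longrightarrow G_0(x).$$

*At the universal penalty $\lambda(\varphi_P;\nu)$,*

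$$\sup_{X\in\mathcal X_P}\mathrm P(\hat{\boldsymbol\alpha}\neq\mathbf 0)\sim\frac1{\sqrt{\pi\log P}}.$$

Proof: for $t=d_P+x/\varphi_P$ and for $t=\varphi_P$, we have $\nu t\to\infty$ and hence $R_\nu(t)\to0$. By Theorem 3 and the orthonormal example, the largest level is asymptotic to $Q_P(t)$. Finally $Q_P(d_P+x/\varphi_P)\to1-G_0(x)$, and $Q_P(\varphi_P)\sim2P\{1-\Phi(\varphi_P)\}\sim(\pi\log P)^{-1/2}$. □

## 5 Conclusion

For covariates of norm at most one and fixed ν > 0, the orthonormal calibration of the Subbotin posterior mode remains valid under arbitrary correlation. The error is an explicit factor that tends to one as the threshold grows. This gives the Gumbel prior a meaning in general regression: it is the least favourable limit law of the smallest threshold that removes all variables.

Two questions remain open here. We do not know whether $R_\nu(t)$ can be replaced by zero for $0<\nu<1$, as it can for the lasso and under the restriction of Property 1. Also, (7) diverges at ν = 0, so Theorem 3 says nothing about unrestricted best subset selection, or about other bounded penalties.

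## A Proof of Theorem 1

For $\tau\in[0,1]$, let

$$E=G-D,\qquad G_\tau=D+\tau E,\qquad H_\tau=(G_\tau+D)/2,\qquad V_\tau=V(H_\tau).$$

Let $f(\tau)$ be the probability of $V_\tau$ under $\mathrm N(\mathbf 0,G_\tau)$. We must show that $f(1)\ge f(0)$. For τ < 1 the matrix $G_\tau$ is positive definite, and we write $\phi_\tau$ for the corresponding density.

*Reduction to finitely many constraints.* The constraints for $\mathbf n=\pm\mathbf e_m$ keep all the $V_\tau$ in one bounded box. Since $H_\tau\succeq D/2$, the constraints with $\|\mathbf n\|_2$ large enough hold throughout this box, uniformly in τ. The constraint for $k\mathbf n$, with $k\ge2$ an integer, follows from that for $\mathbf n$. Hence

$$V_\tau=\{\mathbf u:\ \mathbf n^{\mathrm T}\mathbf u\le b_{\mathbf n}(\tau),\ \mathbf n\in\mathcal N\},\qquad b_{\mathbf n}(\tau)=\mathbf n^{\mathrm T}H_\tau\mathbf n>0,$$

where $\mathcal N$ is a finite set of primitive integer vectors that does not depend on τ. Let $F_{\mathbf n}$ be the possibly empty part of $V_\tau$ on which $\mathbf n^{\mathrm T}\mathbf u=b_{\mathbf n}(\tau)$. Let σ be $(M-1)$-dimensional surface measure.

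*Derivative of $f$.* Regard the $b_{\mathbf n}>0$ as free variables. By Fubini's theorem, the integral of $\phi_\tau$ over the polytope has partial derivative $\|\mathbf n\|_2^{-1}\int_{F_{\mathbf n}}\phi_\tau\,d\sigma$ in $b_{\mathbf n}$. Two distinct primitive vectors are parallel only if they are opposite, so any two bounding hyperplanes meet in a σ-null set. The partial derivatives are therefore continuous, by dominated convergence, and $f$ is continuously differentiable on $[0,1)$.

We have $b_{\mathbf n}'(\tau)=\mathbf n^{\mathrm T}E\mathbf n/2$, and

$$\partial_\tau\phi_\tau=\tfrac12\sum_{i,j}E_{ij}\,\partial_i\partial_j\phi_\tau=-\tfrac12\operatorname{div}(\phi_\tau\,EG_\tau^{-1}\mathbf u).$$

The chain rule and the divergence theorem give

$$f'(\tau)=\frac12\sum_{\mathbf n\in\mathcal N}\frac1{\|\mathbf n\|_2}\int_{F_{\mathbf n}}(E\mathbf n)^{\mathrm T}G_\tau^{-1}(G_\tau\mathbf n-\mathbf u)\,\phi_\tau(\mathbf u)\,d\sigma(\mathbf u).$$

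Fix $\tau\in(0,1)$ and $\mathbf n\in\mathcal N$. Use the inner product $\langle\mathbf a,\mathbf b\rangle=\mathbf a^{\mathrm T}G_\tau^{-1}\mathbf b$ with norm $|\cdot|$, so that $\phi_\tau(\mathbf u)\propto e^{-|\mathbf u|^2/2}$. Put $\mathbf z=G_\tau\mathbf n$ and $\mathbf c=H_\tau\mathbf n$. The choice of $H_\tau$ gives

$$\mathbf z-\mathbf c=\tfrac12(G_\tau-D)\mathbf n=\tfrac\tau2E\mathbf n.$$

The term of $\mathbf n$ in $f'(\tau)$ is thus a positive multiple of

$$I=\int_{F_{\mathbf n}}\langle\mathbf z-\mathbf c,\ \mathbf z-\mathbf u\rangle\,e^{-|\mathbf u|^2/2}\,d\sigma(\mathbf u). \tag{9}$$

*Symmetry of the facet.* Let $\mathbf u\in F_{\mathbf n}$ and $\mathbf m\in\mathbb Z^M$. Subtract the equality $\mathbf n^{\mathrm T}\mathbf u=\mathbf n^{\mathrm T}H_\tau\mathbf n$ from the constraint for $\mathbf n-\mathbf m$. This gives

$$\mathbf m^{\mathrm T}(2\mathbf c-\mathbf u)\le\mathbf m^{\mathrm T}H_\tau\mathbf m,$$

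with equality for $\mathbf m=\mathbf n$. So $2\mathbf c-\mathbf u\in F_{\mathbf n}$. In other words $F_{\mathbf n}=\mathbf c+C$, where $C$ is compact, convex and symmetric about the origin.

*Sign of (9).* Since $\langle\mathbf z,\mathbf u\rangle=\mathbf n^{\mathrm T}\mathbf u$, the vector $\mathbf z$ is normal to the hyperplane of $F_{\mathbf n}$ for our inner product. Let $\mathbf z_0$ be the multiple of $\mathbf z$ lying in that hyperplane. Write $\mathbf c=\mathbf z_0+\mathbf h$ and $\mathbf u=\mathbf z_0+\mathbf h+\mathbf v$ with $\mathbf v\in C$. Both $\mathbf h$ and $\mathbf v$ are orthogonal to $\mathbf z$, so

$$\langle\mathbf z-\mathbf c,\mathbf z-\mathbf u\rangle=|\mathbf z-\mathbf z_0|^2+\langle\mathbf h,\mathbf h+\mathbf v\rangle,\qquad|\mathbf u|^2=|\mathbf z_0|^2+|\mathbf h+\mathbf v|^2.$$

Anderson's inequality states that the integral of a centred Gaussian density over a symmetric convex set does not increase when the set is moved away from the origin along a ray. Applied in the orthogonal complement of $\mathbf z$, it shows that

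$$A(s)=\int_Ce^{-|s\mathbf h+\mathbf v|^2/2}\,d\sigma(\mathbf v)$$

is nonincreasing for $s\ge0$. Consequently

$$I=e^{-|\mathbf z_0|^2/2}\big\{|\mathbf z-\mathbf z_0|^2A(1)-A'(1)\big\}\ge0.$$

*Conclusion.* We have shown that $f$ is nondecreasing on $[0,1)$. Let $\mathbf Z$ be standard Gaussian in $\mathbb R^M$. If $G_\tau^{1/2}\mathbf Z\in V_\tau$ along a sequence $\tau\to1$, then $G^{1/2}\mathbf Z\in V_1$, because the constraints are closed and continuous in τ. Fatou's lemma gives $f(1)\ge\limsup_{\tau\to1}f(\tau)\ge f(0)$.

For (5), let $G$ be the Gram matrix of the $\mathbf w_m$, let $U_m=\boldsymbol\epsilon^{\mathrm T}\mathbf w_m$, and let $D=\operatorname{diag}(s_m^2)$. Since $|n|\le n^2$ for integers, $V(D)$ is the box $\{|u_m|\le s_m^2\text{ for all }m\}$. Its probability under $\mathrm N(\mathbf 0,D)$ is $\prod_m\{2\Phi(s_m)-1\}$. □

## B Proof of Theorem 2

Suppose first that there are $L$ positive knots. Apply Theorem 1 to the $PL$ vectors $\mathbf w_{p\ell}=a_\ell\mathbf x_p$, with $s_{p\ell}=s_\ell$. Fix an $\boldsymbol\epsilon$ for which (5) holds for all $\mathbf n$, and fix $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_\infty\le a_L$.

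Independently for each $p$, draw an index $\ell_p$ among those of two consecutive knots enclosing $|\alpha_p|$, in such a way that $\mathrm Ea_{\ell_p}=|\alpha_p|$. Set $A_p=\operatorname{sign}(\alpha_p)a_{\ell_p}$. Take $n_{p\ell}=\operatorname{sign}(\alpha_p)$ if $\ell=\ell_p\ge1$, and $n_{p\ell}=0$ otherwise. Then (5) reads

$$\boldsymbol\epsilon^{\mathrm T}X\mathbf A\le\tfrac12\|X\mathbf A\|_2^2+\tfrac12\sum_ps_{\ell_p}^2 .$$

We take the expectation over the rounding. Independence and $\|\mathbf x_p\|_2\le1$ give

$$\mathrm E\|X\mathbf A\|_2^2\le\|X\boldsymbol\alpha\|_2^2+\sum_p(\mathrm Ea_{\ell_p}^2-\alpha_p^2).$$

Moreover $\mathrm E\mathbf A=\boldsymbol\alpha$, and $\mathrm E(a_{\ell_p}^2+s_{\ell_p}^2)/2=g(|\alpha_p|)$ because $g$ is linear between knots. This proves (6).

With infinitely many knots, the events that (6) holds on $[-a_L,a_L]^P$ decrease with $L$, and we let $L\to\infty$. □

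## C Proof of Theorem 3

*The constants.* We have $c_0=1/2$ and, for $0\le\nu<1$,

$$\frac{d}{d\nu}\log c_\nu=-\log\Big(1-\frac{\nu}{2-\nu}\Big)\ge\frac\nu2 .$$

Thus $c_\nu$ is increasing and $c_\nu\ge\frac12e^{\nu^2/4}\ge\frac12+\frac{\nu^2}8$. In particular $\eta_\nu\ge\nu$.

*The broken line.* Write $\rho_\nu(a)=\lambda(t;\nu)a^\nu=c_\nu t^2(a/t)^\nu$. Let $h=\eta_\nu t$, so that $h^2/8=(c_\nu-\frac12)t^2$. For $\ell\ge1$, choose

$$a_\ell=t+(\ell-1)h,\qquad s_\ell^2/2=\rho_\nu(a_\ell)-h^2/8 .$$

Then $s_1=t$ and

$$(s_{\ell+1}^2-t^2)/2=c_\nu t^2\{(1+\ell\eta_\nu)^\nu-1\}. \tag{10}$$

We claim that $g(a)-a^2/2\le\rho_{\nu'}(a)$ for all $a\ge0$ and all $\nu'\in[\nu,1]$. On $[0,t]$ we have $g(a)=ta$, and the claim is (3). Next let $a=(1-\theta)a_\ell+\theta a_{\ell+1}$ with $\ell\ge1$ and $\theta\in[0,1]$. Then

$$g(a)-\frac{a^2}2=(1-\theta)\frac{s_\ell^2}2+\theta\frac{s_{\ell+1}^2}2+\theta(1-\theta)\frac{h^2}2\le(1-\theta)\rho_\nu(a_\ell)+\theta\rho_\nu(a_{\ell+1})\le\rho_\nu(a),$$

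using $\theta(1-\theta)\le1/4$ and the concavity of $\rho_\nu$. Finally $\rho_\nu(a)\le\rho_{\nu'}(a)$ for $a\ge t$, since $c_\nu$ is increasing.

*The probability.* By the claim, (6) implies (4) for all $\nu'\in[\nu,1]$ at once. Put $\bar\Phi=1-\Phi$, $p_0=1-Q_P(t)$ and $\mu=2P\bar\Phi(t)$. The function $e^{s^2/2}\bar\Phi(s)$ is decreasing, so (7) and (10) give $\sum_{\ell\ge2}\bar\Phi(s_\ell)\le\bar\Phi(t)R_\nu(t)$. By Theorem 2, (6) has probability at least

$$p_0\prod_{\ell\ge2}\{1-2\bar\Phi(s_\ell)\}^P\ge p_0\{1-\mu R_\nu(t)\}.$$

Since $\mu\le-\log p_0$, we have $p_0\mu\le-p_0\log p_0\le1-p_0$. The probability that (6) fails is therefore at most $(1-p_0)\{1+R_\nu(t)\}$, which proves (8).

*The remainder.* Let $q=\nu t^2/2$. From $c_\nu\ge1/2$, $\eta_\nu\ge\nu$ and $x^\nu-1\ge\nu\log x$, the $\ell$-th term of (7) is at most $(1+\ell\nu)^{-q}$. If $\nu t\ge2$, then $q\ge2$ and $\nu(q-1)\ge\nu^2t^2/4\ge1$. Comparison with an integral gives

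$$R_\nu(t)\le(1+\nu)^{-q}\Big\{1+\frac{1+\nu}{\nu(q-1)}\Big\}\le3(1+\nu)^{-q}\le3e^{-\nu^2t^2/3},$$

where the last step uses $\log(1+\nu)\ge\nu\log2\ge2\nu/3$. □
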